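# Categorical Distributional Reinforcement Learning Encodes the Future of Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyle, Castro and Bellemare showed that distributional and expected reinforcement learning often coincide under tabular and linear representations. Their experiments traced the advantage of C51 to its hidden layers and its softmax. We determine what these two components represent at long horizons.

Consider evaluating one fixed stochastic policy in a finite deterministic environment with integer rewards. We prove that, as the discount $\gamma$ tends to 1, the logits of the categorical fixed point converge to the parameters of the policies that natural policy gradient would visit later. The atom index acts as optimization time. Under a nondegeneracy condition, the best hidden layer of width $d$ converges to the span of the current value function and its first $d-1$ derivatives along this improvement path, and its loss has exact order $(1-\gamma)^{d+1}$. The softmax is essential: a linear output layer can reach zero loss while missing even the first derivative.

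## 1 Introduction

Predicting the distribution of returns, as C51 does (Bellemare, Dabney and Munos 2017), improves deep agents that act only on its mean. Lyle, Castro and Bellemare (2019) narrowed down where the improvement can come from. By coupling the updates of two learners, they showed that many tabular and linear distributional rules produce exactly the same means as their expected analogues. In their experiments C51 gained an advantage only once its features were learned, and a variant without the softmax, S51, gained none. They closed by asking what the distribution does for a deep network, and named its role as an auxiliary task as an open direction.

We answer this question for policy evaluation as $\gamma\to1$. In deterministic environments the answer has three parts.

1. **Logits are future policies.** The logit of an atom is the sum of action values that natural policy gradient accumulates up to a time determined by that atom.
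2. **Features are derivatives of future values.** A softmax network of any depth with a small enough loss must linearly represent how the value function will change under policy improvement. Each hidden unit yields one more derivative.
3. **The output layer decides.** A linear output layer selects different features, which need not anticipate policy improvement at all.

The closest earlier work is by Dabney et al. (2021). They proposed that good representations approximate the values of future policies, and suggested, with experiments and partial results, that distributional learning helps for this reason. We prove a precise form of their hypothesis and identify the path, the subspace and the order of approximation. Other analyses of learned features concern expected-value predictions (Lyle et al. 2021; Le Lan et al. 2023; Tang and Munos 2023; Li et al. 2026) or supervised learning (Stewart et al. 2023). The statistical guarantees of Wang et al. (2023) do not describe features.

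Several ingredients are known. Todorov (2006) and Arriojas et al. (2023) connect tilted transition matrices to regularized control. Müller and Cayci (2024) identify a regularization path with a natural gradient flow. In deterministic problems, good policies can be extracted from return distributions by conditioning (Brandfonbrener et al. 2022) or by exponential averaging (Zhou et al. 2025). For undiscounted sums, the tilted eigenvector appears in exact large deviations (Kontoyiannis and Meyn 2003). Our contributions are a limit theorem for the discounted, repeatedly projected fixed point that C51 targets, and the resulting characterization of hidden layers.

## 2 Background

We work in a finite Markov decision process and write $s=(x,a)\in\mathcal S$ for a state-action pair. Fix a policy with $\pi(a|x)\ge\pi_{\min}>0$, and let $P$ be the transition matrix it induces on $\mathcal S$. We assume throughout that:

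- $P$ is irreducible, with stationary distribution $\xi$;
- the rewards $r(s)$ are integers in $[-R,R]$, and the average reward $g=\xi^\top r$ is not an integer.

Any nonconstant reward with values in $\{0,1\}$ meets the second condition. The environment is *deterministic* if $(x,a)$ determines the next state. We assume this only where stated.

Put $\varepsilon=1-\gamma$. All bounds are for sufficiently small $\varepsilon$. Constants may depend on the environment, the policy and the fixed parameters of a statement, but not on $\varepsilon$ or the network. Distances between functions on $\mathcal S$ use the maximum norm.

**The categorical fixed point.** As in Lyle, Castro and Bellemare (2019), we use a 1-spaced support that covers all returns: the integers $|j|\le M=\lceil R/\varepsilon\rceil$. Let $\lfloor y\rceil$ be the random rounding of $y$ to a neighbouring integer, with mean $y$. Its law is the Cramér projection of $\delta_y$. The projected distributional Bellman operator is therefore

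$$
(Tq)(s,j)=\sum_{s',j'}P(s,s')\,q(s',j')\,\Pr\big(j'+r(s)-\lfloor\varepsilon j'\rceil=j\big).\tag{1}
$$

Its iterates converge to a unique family of distributions $p(s,\cdot)$ (Rowland et al. 2018). This is the limit of C51 policy evaluation when each expected target is fitted exactly. For real arrays we write $\|q\|=\max_s\sum_j|q(s,j)|$.

**Definition 1 (Output layers).** A hidden layer of width $d$ is any map $\phi:\mathcal S\to\mathbb R^d$, and $\langle\phi\rangle$ is the span of its coordinates and the constants. A *softmax network* and a *linear-output network* predict, respectively,

$$
q(s,j)\propto\exp\big(w_0(j)+\phi(s)^\top w(j)\big),\qquad q(s,j)=w_0(j)+\phi(s)^\top w(j).
$$

The layers that compute $\phi$ are arbitrary. A network whose CDF is linear in $\phi$ is of the second kind. For softmax networks we use two losses:

$$
L(q)=\sum_s\xi(s)\,\mathrm{KL}\big(p(s)\,\|\,q(s)\big),\qquad
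L_{\rm TD}(q)=\sum_s\xi(s)\,\mathrm{KL}\big((Tq)(s)\,\|\,q(s)\big).
$$

The second is C51's expected cross-entropy loss minus the entropy of its expected target.

**Policy improvement.** The differential action value of $\pi$ solves $Q+g=r+PQ$. It differs from the discounted action value by a constant plus $O(\varepsilon)$. With $Q^{\pi_\beta}$ denoting differential values, the natural policy gradient flow (Kakade 2001) is

$$
\frac{d}{d\beta}\log\pi_\beta(a|x)=Q^{\pi_\beta}(x,a)-\sum_{a'}\pi_\beta(a'|x)\,Q^{\pi_\beta}(x,a'),\qquad\pi_0=\pi.\tag{2}
$$

## 3 The Tilting Method

We show that (1) and (2) are governed by the same eigenvector. Let $e^{\Lambda(\beta)}$ be the Perron eigenvalue of $\operatorname{diag}(e^{\beta r})P$, and let $h_\beta$ be its positive eigenvector with $\xi^\top h_\beta=1$. Both are analytic in $\beta$ because the eigenvalue is simple, and $\Lambda$ is convex (Kingman 1961). Define

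$$
U_\beta=\log h_\beta,\qquad Q_\beta=\partial_\beta U_\beta,\qquad P_\beta(s,s')=\frac{P(s,s')h_\beta(s')}{(Ph_\beta)(s)}.
$$

**Definition 2 (Derivative spaces).** Write $Q^{(k)}=\partial_\beta^kQ_\beta|_{\beta=0}$, and set

$$
V_d=\operatorname{span}\{1,Q^{(0)},\dots,Q^{(d-1)}\},\qquad V_\infty=\bigcup_dV_d.
$$

By Taylor's theorem, $V_d$ is the smallest subspace that contains the constants and lies within $O(|\beta|^d)$ of $Q_\beta$ as $\beta\to0$.

**Proposition 1.** *We have $Q_\beta+\Lambda'(\beta)=r+P_\beta Q_\beta$, and $Q_\beta\in V_\infty$ for all $\beta$. If the environment is deterministic, with optimal average reward $g^*$, then also:*

*(a) the policies $\pi_\beta(a|x)\propto\pi(a|x)e^{U_\beta(x,a)}$ solve (2), and $Q_\beta$ is the differential action value of $\pi_\beta$;*

*(b) the average reward of $\pi_\beta$ is nondecreasing in $\beta$, and is at least $g^*-\beta^{-1}\log(1/\pi_{\min})$ for $\beta>0$;*

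*(c) $V_\infty$ contains a solution $Q^*$ of the average-reward optimality equation.*

All proofs follow the references. Proposition 1 largely collects known facts, and we prove it for completeness.

To connect $h_\beta$ to (1), look at atoms with $\varepsilon j$ near a fixed noninteger $y$. There $T$ is nearly invariant under translation in $j$. The array $e^{-bj}h_b(s)$ is fixed by the limiting operator exactly when

$$
F(y,b):=\Lambda(b)+\log\mathbb E\,e^{-b\lfloor y\rceil}=0.\tag{3}
$$

One root is always $b=0$. It would carry a net flow of probability across atoms, which a fixed point cannot sustain. The other root therefore describes $p$.

Call $\beta$ *regular* if $\beta\ne0$ and $\Lambda(\beta)/\beta\notin\mathbb Z$. This ratio is bounded, and is either strictly increasing or constantly $g$, so all but finitely many $\beta$ are regular. For regular $\beta$, put $n=\lfloor\Lambda(\beta)/\beta\rfloor$. The solution of $F(y,\beta)=0$ is

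$$
y(\beta)=n+\frac{1-e^{n\beta-\Lambda(\beta)}}{1-e^{-\beta}}\in(n,n+1).
$$

## 4 Analysis of Representations

### 4.1 Tabular models

The mean of $p(s,\cdot)$ is the discounted value of $\pi$ (Lyle, Castro and Bellemare 2019, Proposition 3). Its logits contain much more.

**Proposition 2.** *Let $\beta$ be regular and $z=\lfloor y(\beta)/\varepsilon\rfloor$. There is a number $c_\varepsilon$, independent of $s$, such that*

$$
\log p(s,z)=c_\varepsilon+\int_0^\beta Q_b(s)\,db+O(\varepsilon).
$$

In a deterministic environment, the policy proportional to $\pi(a|x)\,p((x,a),z)$ is thus within $O(\varepsilon)$ of the policy that natural policy gradient reaches at time $\beta$. Evaluating $\pi$ alone produces the entire improvement path, up to policies arbitrarily close to optimal.

For fixed $\beta\neq0$ the atom $z$ lies far in the tail, where a trained network need not be accurate. The remaining results read information only from atoms in the bulk of the distribution.

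### 4.2 Linear output layers

An expectation learner reaches zero loss with one feature, the value function itself. Its loss asks for nothing beyond $V_1$ in the limit. A distributional learner with a linear output needs more features, but they are derivatives of $e^{U_\beta}$.

**Proposition 3.** *For each $k\ge1$, every linear-output network, of any width, satisfies*

$$
\max_{1\le i\le k}\operatorname{dist}\big(\partial_\beta^ie^{U_\beta}|_{\beta=0},\langle\phi\rangle\big)\le C\big(\sqrt\varepsilon+\varepsilon^{-k/2}\|q-p\|\big).
$$

*For each $d$, width $d$ suffices for $\|q-p\|=O(\varepsilon^{(d+1)/2})$.*

The first feature required is $Q^{(0)}$. The second is $Q^{(1)}+(Q^{(0)})^2$, from which a linear readout cannot in general recover the improvement direction $Q^{(1)}$.

### 4.3 Softmax output layers

The softmax removes this obstacle, because it makes $\log q$ linear in the features up to normalization.

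**Proposition 4.** *For each $k\ge1$, every softmax network, of any width, satisfies*

$$
\max_{0\le i<k}\operatorname{dist}\big(Q^{(i)},\langle\phi\rangle\big)\le C\sqrt\varepsilon+C\varepsilon^{-k/2}\min\Big\{\sqrt{L(q)},\ \frac{\log(1/\varepsilon)}{\varepsilon}\sqrt{L_{\rm TD}(q)}\Big\}.
$$

The accuracy needed here is attainable with a width that does not depend on the number of states.

**Proposition 5.** *For each $d\ge1$ there are softmax networks of width $d$ with*

$$
L=O(\varepsilon^{d+1})\qquad\text{and}\qquad L_{\rm TD}=O\big(\varepsilon^{d+1}\log(1/\varepsilon)\big).
$$

*If $\dim V_{d+1}=d+2$, every softmax network of width $d$ has $L\ge c\,\varepsilon^{d+1}$, for some constant $c>0$.*

Together these give our main result.

**Corollary 1.** *Consider softmax networks of width $d$ with $L=O(\varepsilon^{d+1})$. These include all networks whose loss is within a constant factor of the best possible at that width. Then:*

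*(a) $\operatorname{dist}(Q_\beta,\langle\phi\rangle)=O(|\beta|^d+\sqrt\varepsilon)$, uniformly for $|\beta|\le1$;*

*(b) if $\dim V_d=d+1$, then $\langle\phi\rangle$ converges to $V_d$, with largest principal angle $O(\sqrt\varepsilon)$;*

*(c) if $V_d=V_\infty$, then each $Q_\beta$ is within $O(\sqrt\varepsilon)$ of $\langle\phi\rangle$, and so is $Q^*$ in a deterministic environment.*

*Parts (a) and (c) also hold, with $\sqrt\varepsilon$ replaced by $\sqrt\varepsilon\log^{3/2}(1/\varepsilon)$, for networks of width $d+2$ that minimize $L_{\rm TD}$ up to a constant factor.*

## 5 A Comparison at Equal Width

Consider a deterministic environment with states $o,x_0,x_1,x_2$ and actions $0,1,2$. From $o$, action $i$ leads to $x_i$ with reward 0. From $x_i$, action $a$ returns to $o$, with reward 1 if $a<i$ and reward 0 otherwise. Let $\pi$ be uniform, so that $g=1/6$.

**Proposition 6.** *In this environment:*

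*(a) For every $\gamma$, a linear-output network of width 3 represents $p$ exactly with*

$$
\operatorname{dist}(Q^{(1)},\langle\phi\rangle)\ge\tfrac1{18},\qquad\operatorname{dist}(Q^*,\langle\phi\rangle)\ge\tfrac14.
$$

*The same lower bounds hold for the span of the outputs of an exact linear-output network of any width.*

*(b) Softmax networks of width 3 that minimize $L$ up to a constant factor represent every $Q_\beta$, and $Q^*$, to within $O(\sqrt\varepsilon)$.*

The two networks have the same target and the same width. The first fits perfectly, yet its features miss the values of improved policies. The second is forced to represent them.

## 6 Discussion and Future Work

For deterministic environments and long horizons, we have shown that:

1. the logits of the categorical fixed point trace the natural policy gradient flow;
2. the best softmax features are those that approximate future value functions to the highest order;
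3. neither a scalar output nor a linear distributional output guarantees this property.

These conclusions agree with the observation of Lyle, Castro and Bellemare (2019) that C51's advantage required both learned features and the softmax. They are also consistent with expectation-equivalence, since the mean of $p$ is still the value of $\pi$.

Propositions 2–5 hold with stochastic transitions too, but then $P_\beta$ tilts the environment as well as the policy. Differentiating the identity in Proposition 1 gives

$$
Q^{(1)}(s)+\Lambda''(0)=\operatorname{Var}_{s'\sim P(s,\cdot)}Q^{(0)}(s')+(PQ^{(1)})(s).
$$

The derivative along (2) solves an equation of the same form with only the variance due to the next action. The discrepancy therefore comes from the variance of the next state's value.

Our results are asymptotic. The constants depend on the environment, and the number of atoms grows with the horizon. For narrow networks we characterize all parameters with small loss, but do not prove that semi-gradient training finds them. Doing so is the main next step. It also remains to determine whether quantile outputs select the same spaces $V_d$.

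## Proofs of main results

Let $g_{\min}$ and $g_{\max}$ be the smallest and largest mean rewards of a cycle in the transition graph of $P$. Every stationary chain on this graph has average reward in $[g_{\min},g_{\max}]$.

### Proof of Proposition 1

The eigenvector equation reads

$$
U_\beta+\Lambda(\beta)=\beta r+\log Pe^{U_\beta}.\tag{4}
$$

Differentiating gives $Q_\beta+\Lambda'(\beta)=r+P_\beta Q_\beta$. Thus $\Lambda'(\beta)$ is the average reward of $P_\beta$. Since $\Lambda(0)=0$,

$$
g_{\min}\le\Lambda(\beta)/\beta\le g_{\max}.\tag{5}
$$

A linear functional that vanishes on $V_\infty$ vanishes on every $U_\beta$ and $Q_\beta$ by analyticity. Hence these vectors lie in $V_\infty$.

Now let the environment be deterministic, so that $g^*=g_{\max}$. If $s$ leads to $x'$, then $P_\beta(s,(x',a'))=\pi_\beta(a'|x')$. So $Q_\beta$ is the differential value of $\pi_\beta$, and differentiating $\log\pi_\beta$ gives (2). This proves (a).

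The Perron eigenvalue is at least the geometric mean of the matrix entries along any cycle. Hence $\Lambda(\beta)\ge\beta g^*+\log\pi_{\min}$. By convexity $\Lambda'$ is nondecreasing, and $\Lambda'(\beta)\ge\Lambda(\beta)/\beta$ for $\beta>0$. This proves (b).

For $\beta\ge1$, (4) gives $U_\beta(s')-U_\beta(s)\le C\beta$ on each edge $s\to s'$. Irreducibility and $\xi^\top h_\beta=1$ then bound $U_\beta/\beta$. Divide (4) by $\beta$ and let $\beta\to\infty$ along a convergent subsequence. The limit $Q^*\in V_\infty$ satisfies

$$
Q^*(s)+g^*=r(s)+\max_{s':P(s,s')>0}Q^*(s'),
$$

which proves (c). ∎

### Frozen coefficients and flux

For $y\notin\mathbb Z$, define a Markov operator on $\mathcal S\times\mathbb Z$ by

$$
(K_yu)(s,k)=\sum_{s'}P(s,s')\,\mathbb E\,u\big(s',k-r(s)+\lfloor y\rceil\big).
$$

Equation (1) links only atoms at distance at most $2R+1$. If $\varepsilon\to0$ and $\varepsilon j_\varepsilon\to y$, its coefficients, recentred at $j_\varepsilon$, converge to those of $K_y$.

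For such $y$, the function $F$ in (3) is analytic and strictly convex in $b$. It satisfies $F(y,0)=0$ and $\partial_bF(y,0)=g-y$.

Define the flux of an array $u$ past atom $j$ by

$$
J[u](j)=\sum_{s,s',j'}\xi(s)P(s,s')\,u(s',j')\Big(\Pr\big(j'+r(s)-\lfloor\varepsilon j'\rceil>j\big)-\mathbf 1_{j'>j}\Big).
$$

Only terms with $|j'-j|\le2R+1$ contribute. Since $\xi^\top P=\xi^\top$,

$$
J[u](j)=\sum_{i>j}\xi^\top(Tu-u)(\cdot,i).\tag{6}
$$

In particular $J[p]=0$. Write $J_y$ for the flux with $\varepsilon j'$ replaced by $y$. For the constant array, $J_y[1]=g-y$.

### Proof of Proposition 2

By (5) and regularity, $n<g_{\max}$ and $g_{\min}<n+1$. The strictly convex function $F(y(\beta),\cdot)$ has the two zeros $0$ and $\beta$, so both are simple. Choose a small closed interval $Y\subset(n,n+1)$ centred at $y(\beta)$. Near $Y$, the zeros of $F(y,\cdot)$ are $0$ and an analytic function $b(y)\ne0$. Simplicity of the zero at $0$ gives $y\ne g$.

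**Step 1: nonnegative solutions of $K_yu=u$.** Fix $y\in Y$ and write $b=b(y)$.

First, $K_y$ is irreducible. The displacements in $k$ of walks that start and end at a fixed $s_0$ form an additive semigroup. It contains both signs, as we see by repeating a cycle of mean $g_{\max}$ with rounding $n$, or one of mean $g_{\min}$ with rounding $n+1$. It is therefore a subgroup of $\mathbb Z$. Changing one rounding changes the displacement by 1, so the subgroup is $\mathbb Z$.

We now use the extreme-point argument of Choquet and Deny (1960). By irreducibility, the nonnegative solutions with $u(s_0,0)=1$ form a convex set that is compact under pointwise convergence. Each satisfies $u(s,k+1)\le Cu(s,k)$.

The translate of an extreme solution is thus a solution dominated by a multiple of it, and must be proportional to it. Hence $u(s,k)=e^{-tk}u(s,0)$ for some real $t$. By Perron–Frobenius, $u(\cdot,0)\propto h_t$ and $F(y,t)=0$. The Krein–Milman theorem now shows that every nonnegative solution has the form

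$$
u(s,k)=A+Be^{-bk}h_b(s),\qquad A,B\ge0.\tag{7}
$$

**Step 2: local limits of $p$.** Let $\varepsilon\to0$ with $\varepsilon j_\varepsilon\to y\in Y$. We first check that $p$ has positive mass near $j_\varepsilon$.

If $p(s',j')>0$ and $P(s,s')>0$, then (1) gives $p(s,j'+r(s)-m)>0$ for both $m=\lfloor\varepsilon j'\rfloor$ and $m=\lceil\varepsilon j'\rceil$. Start from any point of the support.

- If $j'\le j_\varepsilon$, walk backwards to a cycle of mean $g_{\max}$ and around it, always rounding down. Until the atom passes $j_\varepsilon$ we have $m\le n<g_{\max}$, so it rises on every lap.
- If $j'>j_\varepsilon$, use a cycle of mean $g_{\min}$ and round up. The atom then falls on every lap.

Steps are bounded, so the support comes within a bounded distance of $j_\varepsilon$.

Any two fixed points of $\mathcal S\times\mathbb Z$ are joined by a path of $K_y$. Following this path in the equation $p=Tp$ shows that the corresponding values of $p$ are comparable for small $\varepsilon$. Hence $p(s_0,j_\varepsilon)>0$, and the ratios $p(s,j_\varepsilon+k)/p(s_0,j_\varepsilon)$ are bounded for each $(s,k)$.

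Every subsequential limit $u$ has the form (7) and satisfies $J_y[u]=0$. By translation invariance, the latter equation reads $A(g-y)+B'e^{-bk}=0$ for all $k$, with some constant $B'$. This forces $A=0$, so

$$
\frac{p(s,j_\varepsilon+k)}{p(s_0,j_\varepsilon)}\longrightarrow e^{-bk}\frac{h_b(s)}{h_b(s_0)}.\tag{8}
$$

**Step 3: the rate.** Let $I'(y)=b(y)$, and put

$$
u_\varepsilon(s,j)=e^{-I(\varepsilon j)/\varepsilon}h_{b(\varepsilon j)}(s),\qquad v=p/u_\varepsilon.
$$

Let $\omega(j)$ be the oscillation of $\log v$ on $\mathcal S\times\{j,j+1\}$. By (8), $\omega\to0$ uniformly for $\varepsilon j\in Y$.

Taylor expansion and (3) give $Tu_\varepsilon=(1+O(\varepsilon))u_\varepsilon$ there. So $v$ is a weighted sum of its neighbouring values, with nonnegative weights totalling $1+O(\varepsilon)$. As $\varepsilon j\to y$, the weights converge to those of the Markov operator

$$
\widehat K_yf=\frac{K_y(e^{-bk}h_bf)}{e^{-bk}h_b}.
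$$

Under $\widehat K_y$, the first coordinate moves by $P_b$. The stationary mean step of the second coordinate is $-\partial_bF(y,b)\ne0$.

We claim that $\max_j\omega(j)\operatorname{dist}(\varepsilon j,\mathbb R\setminus Y)=O(\varepsilon)$, the maximum being over $\varepsilon j\in Y$. Otherwise, take maximizers $j_\varepsilon$ along a sequence on which the ratio to $\varepsilon$ diverges and $\varepsilon j_\varepsilon\to y$. Both factors are bounded, so each of them divided by $\varepsilon$ diverges. Maximality then gives $\omega(j_\varepsilon+k)\le(1+o(1))\,\omega(j_\varepsilon)$ for each fixed $k$. Along a subsequence,

$$
\frac1{\omega(j_\varepsilon)}\left(\frac{v(s,j_\varepsilon+k)}{v(s_0,j_\varepsilon)}-1\right)\longrightarrow f(s,k).
$$

The limit $f$ is nonconstant, has bounded increments, and satisfies $\widehat K_yf=f$.

By (7), bounded solutions of this last equation are constant. Applying this to $f(s,k+1)-f(s,k)$ gives $f(s,k)=ck+f_0(s)$. Averaging the equation under the stationary law of $P_b$ gives $c=0$, because the mean step is nonzero. Then $P_bf_0=f_0$, so $f$ is constant, a contradiction.

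Thus $\omega(z)=O(\varepsilon)$. Finally, $U_{b(\varepsilon z)}=U_\beta+O(\varepsilon)$ and $U_\beta=\int_0^\beta Q_b\,db$. ∎

### Three lemmas on the bulk of the distribution

**Lemma 1.** *For each $N$, every family of probability vectors $q$ satisfies*

$$
\|q-p\|\le C\varepsilon^{-1}\log(1/\varepsilon)\,\|Tq-q\|+C\varepsilon^N.
$$

*Proof.* The operator $T$ is nonexpansive in $\|\cdot\|$. It is also a $\gamma$-contraction in the maximal 1-Wasserstein distance, since the Cramér projection averages CDFs over grid cells. On the integers, the $\ell_1$ distance is at most twice the Wasserstein distance. Therefore

$$
\|q-p\|\le\|q-T^mq\|+\|T^mq-p\|\le m\|Tq-q\|+4M\gamma^m.
$$

Take $m=\lceil(N+1)\varepsilon^{-1}\log(1/\varepsilon)\rceil$. ∎

The next lemma is a WKB expansion, a method used for related jump processes by Bressloff and Newby (2013). The two roots of (3) collide at $y=g$. We use the flux to remove one of them.

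**Lemma 2.** *There are a closed interval $Y$ centred at $g$ and an analytic function $b$ on $Y$, with $b(g)=0$ and $b'>0$, for which the following holds. For each $N$ there is an array*

$$
\tilde p(s,j)=\mu(j)\,e^{G_\varepsilon(s,\varepsilon j)}\qquad\text{with}\qquad\|p-\tilde p\|=O(\varepsilon^N).
$$

*Here $G_\varepsilon(\cdot,y)=U_{b(y)}+O(\varepsilon)$ on $Y$, and the same holds for any fixed number of $y$-derivatives. The probability vector $\mu$ is supported on $\{\varepsilon j\in Y\}$. There it is within constant factors of $\sqrt\varepsilon\,e^{-I(\varepsilon j)/\varepsilon}$, where $I(y)=\int_g^yb$.*

Since $I(y)\asymp(y-g)^2$, it follows that for each fixed $m$,

$$
\sum_j\mu(j)|\varepsilon j-g|^m=O(\varepsilon^{m/2}),\qquad\mu(j)\ge c\sqrt\varepsilon\ \text{ when }|\varepsilon j-g|=O(\sqrt\varepsilon).\tag{9}
$$

*Proof.* Since $g\notin\mathbb Z$, the function $F(y,t)/t$ is analytic near $(g,0)$. It equals $g-y$ at $t=0$, and its $t$-derivative is positive. The implicit function theorem gives $b(y)$ as stated. Moreover, $F(y,t)$ equals $t(t-b(y))$ times a nonvanishing analytic function. Take $Y$ small and free of integers.

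*Removing the zero root.* Let $\Pi=\mathbf 1\xi^\top$, and define

$$
(\mathcal Du)(\cdot,j)=(\mathrm{Id}-\Pi)(Tu-u)(\cdot,j)+\mathbf 1\,J[u](j).
$$

By (6),

$$
(Tu-u)(\cdot,j)=(\mathrm{Id}-\Pi)\mathcal Du(\cdot,j)+\Pi\big(\mathcal Du(\cdot,j-1)-\mathcal Du(\cdot,j)\big).\tag{10}
$$

For $\varepsilon j$ near $Y$ we can write

$$
\mathcal Du(\cdot,j)=\sum_{|i|\le2R+1}D_i(\varepsilon j+\varepsilon i)\,u(\cdot,j+i),
$$

with matrices $D_i(y)$ that are affine in $y$. Put $D(y,t)=\sum_iD_i(y)e^{-ti}$.

Identity (10) is local and also holds with frozen coefficients. Applied to exponential arrays, it gives

$$
\mathbb E[e^{-t\lfloor y\rceil}]\operatorname{diag}(e^{tr})P-\mathrm{Id}=\big(\mathrm{Id}-\Pi+(e^t-1)\Pi\big)D(y,t).
$$

Near $(g,0)$, the determinant of the left side is $e^{F(y,t)}-1$ times a nonvanishing factor, because the Perron eigenvalue is simple. The first factor on the right has determinant $e^t-1$. Hence $\det D(y,\cdot)$ has a simple zero at $b(y)$, even when $y=g$.

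It follows that $D(y,b(y))$ has corank one. Its kernel is spanned by $h=h_{b(y)}$; the display shows this for $y\ne g$, and continuity covers $y=g$. Write its adjugate as $h\ell^\top$, so that $\ell(y)$ is an analytic left null vector. Jacobi's formula gives

$$
\ell^\top\partial_tD(y,b(y))\,h\ne0.\tag{11}
$$

*Solving order by order.* For a smooth vector function $a$, insert $u(\cdot,j)=e^{-I(\varepsilon j)/\varepsilon}a(\varepsilon j)$. At $y=\varepsilon j$, Taylor's theorem gives

$$
e^{I(y)/\varepsilon}\,\mathcal Du(\cdot,j)=\sum_{k=0}^{N+1}\varepsilon^k(A_ka)(y)+O(\varepsilon^{N+2}).
$$

The $A_k$ are differential operators with smooth coefficients. We have $A_0=D(y,b(y))$, and $A_1a$ equals $-\partial_tD(y,b(y))\,a'$ plus a term of order zero. We choose smooth $a_0,\dots,a_{N+1}$ so that

$$
A_0a_k=-\sum_{i=1}^kA_ia_{k-i},\qquad0\le k\le N+1.
$$

Start with $a_0=c_0(y)h$. Since $A_0$ has constant rank, equation $k\ge1$ has a smooth solution provided $\ell^\top$ annihilates its right side.

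We may add $c_{k-1}(y)h$ to $a_{k-1}$ without affecting the earlier equations. The solvability condition then becomes a scalar linear first-order differential equation for $c_{k-1}$. Its leading coefficient never vanishes, by (11), so it has a smooth solution on $Y$. For $k=1$ the equation is homogeneous, and we take $c_0>0$.

*Comparison with $p$.* Let $a=\sum_k\varepsilon^ka_k$, which is positive for small $\varepsilon$. Restrict the resulting array $u$ to $\varepsilon j\in Y$, and scale it to obtain $\tilde p$ with $\sum_j\xi^\top\tilde p(\cdot,j)=1$. The scaling factor is of order $\sqrt\varepsilon$. Then $\mu=\xi^\top\tilde p$ and $G_\varepsilon=\log(a/\xi^\top a)$ have the stated forms.

The restriction to $Y$ introduces only exponentially small errors. So (10) gives $\|T\tilde p-\tilde p\|=O(\varepsilon^{N+2})$.

The vector $m$ of row sums of $\tilde p$ satisfies $Pm-m=O(\varepsilon^{N+2})$ and $\xi^\top m=1$. By irreducibility, $m=\mathbf 1+O(\varepsilon^{N+2})$. Normalize the rows and apply Lemma 1. ∎

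We now extract derivatives from a window that shrinks in the variable $y$. The same principle underlies the flat limit of kernel matrices (Barthelmé and Usevich 2021).

**Lemma 3.** *Fix $k\ge1$ and apply Lemma 2 with $N=k$. Let $q$ be any real array, and put $\delta=\|q-p\|+\varepsilon^k$. There are atoms $j_0,\dots,j_k$ with common spacing $\Delta=\lceil\varepsilon^{-1/2}\rceil$ and $\varepsilon j_0=g+O(\sqrt\varepsilon)$ such that*

$$
q(s,j_i)/\mu(j_i)=e^{G_\varepsilon(s,\varepsilon j_i)}+O(\delta)\qquad\text{for all }s,i.
$$

*Proof.* Split the $(k+1)\Delta$ consecutive atoms starting at $\lfloor g/\varepsilon\rfloor$ into $\Delta$ progressions of spacing $\Delta$. On one of them, the sum of $|q-\tilde p|$ over all pairs $s$ and all its atoms is $O(\delta/\Delta)$. Divide by $\mu(j_i)$ and use (9). ∎

### Proof of Proposition 3

For a linear-output network, each vector $q(\cdot,j_i)/\mu(j_i)$ lies in $\langle\phi\rangle$. For $1\le m\le k$, take the $m$-th finite difference of these vectors along the progression of Lemma 3, and divide by $(\varepsilon\Delta)^m\asymp\varepsilon^{m/2}$. By Lemma 2, the result is

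$$
\partial_y^me^{U_{b(y)}}\big|_{y=g}+O(\sqrt\varepsilon)+O(\delta\varepsilon^{-m/2}).
$$

Since $b(g)=0$ and $b'(g)\ne0$, the first $k$ derivatives in $y$ and in $\beta$ are related by a fixed invertible triangular matrix. This proves the bound.

For the construction, apply Lemma 2 with $N=d+1$. Let $\psi_0,\dots,\psi_d$ be the Taylor coefficients of $e^{G_\varepsilon(\cdot,y)}$ at $g$. By (9),

$$
\Big\|p-\mu(j)\sum_{i=0}^d\psi_i(s)(\varepsilon j-g)^i\Big\|=O(\varepsilon^{(d+1)/2}).
$$

Put $m_i=\sum_j\mu(j)(\varepsilon j-g)^i$. Summing over $j$ gives

$$
\psi_0=\mathbf 1-\sum_{i=1}^dm_i\psi_i+O(\varepsilon^{(d+1)/2}).
$$

Substituting for $\psi_0$ yields a linear-output network with features $\psi_1,\dots,\psi_d$ and the required error. ∎

### Proof of Proposition 4

By Pinsker's inequality and Lemma 1, it suffices to prove the bound $C(\sqrt\varepsilon+\delta\varepsilon^{-k/2})$, with $\delta$ as in Lemma 3. This is trivial unless $\delta$ is below a small constant. In that case we may take logarithms in Lemma 3:

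$$
\log q(s,j_i)-\log\mu(j_i)=G_\varepsilon(s,\varepsilon j_i)+O(\delta).
$$

The left side is an element of $\langle\phi\rangle$ minus the logarithm of the softmax normalizer, which does not depend on $i$. So each finite difference of order $m\ge1$ lies in $\langle\phi\rangle$. After division by $(\varepsilon\Delta)^m$, this difference equals

$$
\partial_y^mU_{b(y)}\big|_{y=g}+O(\sqrt\varepsilon)+O(\delta\varepsilon^{-m/2}).
$$

The triangular change of variables used above converts these derivatives, for $1\le m\le k$, into $Q^{(0)},\dots,Q^{(k-1)}$. ∎

### Proof of Proposition 5

Apply Lemma 2 with $N=d+2$. Let $\Gamma(s,y)$ be the Taylor polynomial of degree $d$ of $G_\varepsilon(s,\cdot)$ at $g$. It is uniformly bounded for $|y|\le R+1$. Put

$$
\nu(j)=\xi^\top p(\cdot,j)+\varepsilon^N,\qquad\hat q(s,j)=\nu(j)\,e^{\Gamma(s,\varepsilon j)},
$$

and let $q$ be $\hat q$ with its rows normalized. Normalization removes the constant term of $\Gamma$, so $q$ is a softmax network of width $d$.

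Write $H(q,q')=\max_s\|\sqrt{q(s)}-\sqrt{q'(s)}\|_2$, so that $H(q,q')^2\le\|q-q'\|$. Both $\|\nu-\mu\|_1$ and $\|p-\tilde p\|$ are $O(\varepsilon^{d+1})$. The triangle inequality, Taylor's theorem and (9) give

$$
H(\hat q,p)^2\le C\varepsilon^{d+1}+C\sum_j\mu(j)|\varepsilon j-g|^{2d+2}=O(\varepsilon^{d+1}).
$$

Since $\sqrt{p(s)}$ is a unit vector, $H(q,p)\le2H(\hat q,p)$.

For an absolute constant $C$ and all $t\ge0$,

$$
t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2.
$$

Hence KL divergence is at most $C(1+\log\rho)H^2$ when the likelihood ratio is at most $\rho$. Here $p/q\le C$, because $p(s,j)\le\nu(j)/\xi(s)$ and $q\ge c\nu$. This gives $L=O(\varepsilon^{d+1})$.

By joint convexity and data processing, $H(Tq,p)\le H(q,p)$. So $H(Tq,q)\le2H(q,p)$. Also $Tq/q\le C\varepsilon^{-N}$, which gives the bound on $L_{\rm TD}$.

Finally, suppose $\dim V_{d+1}=d+2$. A subspace of dimension at most $d+1$ that contains the constants must miss one of $Q^{(0)},\dots,Q^{(d)}$ by a fixed positive distance. Proposition 4 with $k=d+1$ then gives $L\ge c\,\varepsilon^{d+1}$. ∎

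### Proof of Corollary 1

Proposition 4 with $k=d$ places each generator of $V_d$ within $O(\sqrt\varepsilon)$ of $\langle\phi\rangle$. Part (a) follows from Taylor's theorem, part (b) from $\dim\langle\phi\rangle\le d+1$, and part (c) from Proposition 1.

At width $d+2$, Proposition 5 gives $L_{\rm TD}=O(\varepsilon^{d+3}\log(1/\varepsilon))$. The bound of Proposition 4 with $k=d$ then becomes $O(\sqrt\varepsilon\log^{3/2}(1/\varepsilon))$. ∎

### Proof of Proposition 6

Group the state-action pairs into five classes: the unrewarded pairs $(x_i,a)$, the rewarded ones, and the three pairs $(o,0)$, $(o,1)$, $(o,2)$.

Put $\lambda_i(\beta)=\log(1+i(e^\beta-1)/3)$. Solving (4) gives $\Lambda=\lambda_1/2$. Up to an additive constant, on the five classes,

$$
U_\beta=\big(0,\ \beta,\ -\tfrac12\lambda_1,\ \tfrac12\lambda_1,\ \lambda_2-\tfrac12\lambda_1\big).
$$

(a) By (1), each function $p(\cdot,j)$ is constant on classes and satisfies

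$$
f(o,0)-2f(o,1)+f(o,2)=0.
$$

Such functions form a four-dimensional space containing the constants. Width 3 therefore represents $p$ exactly.

On the pairs $(o,i)$, up to constants, $Q^{(1)}=(0,\frac29,\frac29)$ and $Q^*=(0,1,1)$. Their second differences are $-\frac29$ and $-1$. A second difference is at most four times the maximum norm in absolute value, which gives both bounds.

(b) The formula for $U_\beta$ shows that $\dim V_\infty\le4$. The first three derivatives of $(\beta,\lambda_1,\lambda_2)$ at zero are

$$
\big(1,\tfrac13,\tfrac23\big),\qquad\big(0,\tfrac29,\tfrac29\big),\qquad\big(0,\tfrac2{27},-\tfrac2{27}\big).
$$

They are linearly independent, so $V_3=V_\infty$. Corollary 1(c) completes the proof. ∎
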